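# Instance-Optimal Differentially Private Analysis of Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

One-way analysis of variance (ANOVA) tests whether $k$ groups share a common mean. Swanberg et al. gave a differentially private version based on a statistic called $F_1$, and it and its successors have been compared mainly by simulation. We determine, up to a constant factor, how much data private ANOVA requires for every number of groups, every privacy level and every vector of group means. One polynomial-time test attains this amount in all cases, so it competes with private tests that are told the variance and the unordered list of means. The test needs no bounds on the data, keeps the group sizes private, and controls its type I error for every allocation. When a single group differs from the rest, it can need less data than the $F_1$ test by a factor of order $k/\log k$.

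## 1 Introduction

Many studies ask whether a numerical outcome depends on a category. Suppose a health agency records recovery times at $k$ hospitals and wants to know whether the hospitals differ. All of them might differ slightly, or one might differ greatly, or there might be effects of many sizes. The agency does not know the pattern in advance, and its conclusion must protect individual patients.

Swanberg et al. [23] designed a differentially private test for this question. They replaced the squares in the classical $F$-statistic by absolute values, bounded the sensitivities of the two resulting sums by 4 and 3, and concluded that their test is private. Its power and the validity of its $p$-values were assessed by simulation. Later tests performed better in similar experiments [8, 16]. Experiments cannot say how much further improvement is possible.

We answer that question up to a constant. Our main result, Theorem 4, says the following.

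> Suppose that some private test, designed for one particular list of means, detects every ordering of that list using $n$ rows per group. Then our test detects it whenever every group has at least $Cn$ rows. The constant $C$ depends only on the two error probabilities.

The theorem also gives a formula for the smallest such $n$.

### 1.1 Contributions and organization

Section 2 reviews the setting and earlier work. Section 3 introduces a rank statistic $H$ of sensitivity at most 3 and turns it into a private test that is valid for all group sizes.

Section 4 proves that the test is optimal. One consequence is that, for $\varepsilon\le1$, the number of rows needed to detect every effect of size $f$ (Cohen's $f$) in a balanced design is of order
$$\frac{\sqrt k}{f^2}+\frac{\sqrt k}{\varepsilon f}+\frac k\varepsilon .$$

Section 5 shows that $F_1$ can miss the optimum by a factor of order $k/\log k$. It also shows that equal group sizes do not always give its largest critical value, contrary to a conjecture in [23]. The longer proofs are in the appendices.

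## 2 Background

### 2.1 One-way ANOVA

A database $\mathbf x$ has $N$ rows $(c_i,y_i)$, with label $c_i\in\{1,\dots,k\}$ and value $y_i\in\mathbb R$. The numbers $N$ and $k\ge2$ are public. The *allocation* $(n_1,\dots,n_k)$ of group sizes is not.

In the *Gaussian model* the labels are fixed and the $y_i\sim\mathcal N(\mu_{c_i},\sigma^2)$ are independent. We study power in this model. We prove validity under the broader null hypothesis $H_0$ that the $y_i$ are i.i.d. from an arbitrary distribution.

Fix a level $\alpha>0$ and a type II error probability $\beta>0$ with $\alpha+\beta<1$. Unless stated otherwise, the constants $c,C>0$ and those hidden in $\asymp$ depend only on $\alpha$ and $\beta$, and may change between occurrences. We write $x_+=\max(x,0)$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 Differential Privacy

**Definition 1 (Differential Privacy).** Two databases are *neighbors* if they differ in the contents of one row. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
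$$\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$$
for all neighbors and all events $S$. When $\delta=0$ it is $\varepsilon$-differentially private.

The *sensitivity* of a function is its largest change between neighbors. Adding Laplace noise $\mathsf{Lap}(s/\varepsilon)$ to a function of sensitivity $s$ is $\varepsilon$-differentially private. Privacy parameters add under composition and are unaffected by post-processing [11].

We also use the exponential mechanism [19]. Suppose each score $\Delta(m)$ has sensitivity 1. Then choosing $m$ with probability proportional to a public weight times $e^{-\varepsilon\Delta(m)/2}$ is $\varepsilon$-differentially private.

### 2.3 Differentially Private Hypothesis Testing

We compare our test with the following benchmark. Fix any $\delta\in[0,\varepsilon]$.

**Definition 2 (Optimal Group Size).** For nonconstant $\mu\in\mathbb R^k$, let $n^*(\mu,\sigma,\varepsilon)$ be the least $n\ge1$ for which some $(\varepsilon,\delta)$-differentially private test, in the Gaussian model with variance $\sigma^2$ and $n$ rows per group,

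- rejects with probability at most $\alpha$ whenever all means are equal, and
- rejects with probability at least $1-\beta$ whenever the means are a permutation of $\mu$.

The benchmark test may depend on $\mu$ and $\sigma$. It is not told which group has which mean.

### 2.4 Related Work

Canonne et al. [6] characterize private testing between two simple hypotheses, using a test built from those hypotheses. For composite problems, worst-case rates are known for discrete distributions [1], Gaussian means [20] and smooth two-sample testing [17]. Hung [13] finds the minimax rates for private signal detection in regression up to polylogarithmic factors. That work assumes well-conditioned sub-Gaussian covariates, which excludes group indicators as $k$ grows. Kim and Schrab [18] show how to calibrate any statistic of bounded sensitivity by permutation, so finite-sample validity on its own is not new.

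Without privacy, scanning over thresholds to adapt to sparsity is the idea behind higher criticism [10]. It has been applied to ANOVA [2] and to ranks [22]. The logarithmic factor in our formula is familiar from sparse Gaussian detection [3, 7].

We borrow several techniques. The coupling method for private lower bounds is from [1]. Estimates like Lemma 1(iii) appear in uniformity testing [1, 9]. Adding one Laplace variable to a maximum of centered statistics is also done in [13].

### 2.5 Prior work on private ANOVA

Campbell et al. [5] added noise to the two sums of squares in the $F$-statistic. Swanberg et al. [23] instead used
$$SA=\sum_j n_j|\bar y_j-\bar y|,\qquad SE=\sum_i|y_i-\bar y_{c_i}|,\qquad F_1=\frac{SA/(k-1)}{SE/(N-k)},$$
where $\bar y_j$ is a group mean and $\bar y$ is the grand mean. Their privacy proof requires data in a known interval. Their reference distribution is simulated from equal-sized groups, with a variance estimated from the noisy $SE$.

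Couch et al. [8] applied $SA$ to ranks, which removes the need for bounds and improves empirical power. Peña and Barrientos [21] and Kazan et al. [16] aggregate public tests run on subsamples. To our knowledge, no private ANOVA test has been shown to have the optimal dependence on $k$, $\varepsilon$ and the effect size, even in the worst case.

## 3 A New Test Statistic

### 3.1 The $H$ Statistic

Every group adds noise to $SA$, including groups with no effect. We instead count how many extreme observations each group has, and record only the excess over a threshold.

For $p,\gamma\in(0,\frac12]$, put $t(0)=0$. For $n\ge1$, define $t(n)=t_{p,\gamma}(n)$ by
$$\Pr[\mathrm{Bin}(n-1,p)+U>t(n)]=\gamma,$$
where $U$ is an independent uniform variable on $[0,1]$. One more trial adds 0 or 1 to a binomial, so
$$0\le t(n+1)-t(n)\le1. \tag{1}$$
With these thresholds the expected excess has the same slope per row in groups of every size. A gain in one group and a loss in another then cancel to first order, leaving only a nonnegative remainder (Lemma 2).

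Order the rows by value, breaking ties with independent uniform tags attached to the rows.

**Definition 3 ($H$-statistic).** An *index* is a triple $\iota=(\pm,\ell,u)$ with integers $1\le\ell\le u\le N$. Put $p=2^{-\ell}$, $\gamma=2^{-u}$ and $r=\lfloor Np\rfloor$. Call the $r$ highest rows *selected* if the sign is $+$, and the $r$ lowest if it is $-$. Let $M_j$ be the number of selected rows in group $j$, and let
$$T_\iota=\sum_{j=1}^k\big(M_j-t_{p,\gamma}(n_j)\big)_+ .$$
Let $q_\iota$ be the least number such that, when the rows are in uniformly random order,
$$\Pr[T_\iota>q_\iota]\le\alpha_u:=\frac{\alpha}{4u^2(u+1)}.$$
Finally, let $H(\mathbf x)=\max_\iota\,(T_\iota-q_\iota)$.

For even $N$, the statistic $T_{(+,1,1)}$ is half of $SA$ computed on the indicators used in the median test [4]. Larger $u$ targets sparser effects, and larger $\ell$ targets effects of many standard deviations.

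### 3.2 A Private Approximation of $H$

The critical values $q_\iota$ depend on the private allocation, so they enter the sensitivity bound.

**Theorem 1 ($H$ Sensitivity).** For fixed tags, the sensitivity of $H$ is at most 3.

*Proof.* Fix an index. Changing one value exchanges at most one selected row for another. One count falls by 1 and one rises by 1, so $T_\iota$ changes by at most 1.

Now change the label of row $i$ and keep the order fixed. Let $T^\circ$ be the sum obtained by omitting row $i$ from all the $M_j$ and $n_j$. By (1), whichever label the row receives, $T_\iota-T^\circ$ lies in $[0,1]$ if the row is selected and in $[-1,0]$ otherwise. So $T_\iota$ changes by at most 1. This holds for every order, so $q_\iota$ also changes by at most 1.

Each $T_\iota-q_\iota$ therefore has sensitivity at most 3, and so does their maximum. ∎

> **Algorithm 1:** H_test$(\mathbf x,\varepsilon,\alpha)$
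> 1. Compute $\widehat H=H(\mathbf x)+\mathsf{Lap}(3/\varepsilon)$.
> 2. Reject if $\widehat H>(3/\varepsilon)\log(1/\alpha)$.

**Theorem 2.** Algorithm 1 is $\varepsilon$-differentially private. Its type I error is at most $\alpha$ for every allocation.

*Proof.* Privacy follows from Theorem 1, conditionally on the tags. Under $H_0$ the order is uniform, so $\Pr[H>0]\le\sum_u2u\,\alpha_u\le\alpha/2$. The noise exceeds $(3/\varepsilon)\log(1/\alpha)$ with probability $\alpha/2$. ∎

### 3.3 Very Unequal Groups

Algorithm 1 will be optimal when the group sizes are within a constant factor of each other. Otherwise the fluctuations of a huge group can hide weak effects elsewhere. We handle this by balancing the database first. Let $\Delta(m)=\sum_j(m-n_j)_+$, which has sensitivity at most 1.

> **Algorithm 2:** balanced_H_test$(\mathbf x,\varepsilon,\alpha)$
> 1. Choose a power of two $m\in[1,N]$ with probability proportional to $m\,e^{-\varepsilon\Delta(m)/4}$.
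> 2. Keep the first $\min(m,n_j)$ rows of group $j$, by row number. Add dummy rows to bring every group to size $m$.
> 3. Assign the dummies to positions in $\{1,\dots,km\}$ by a uniformly random injection. Fill the other positions with the kept rows in order of value.
> 4. Run Algorithm 1 on this ordering with privacy parameter $3\varepsilon/8$.

**Theorem 3.** Algorithm 2 is $\varepsilon$-differentially private. Its type I error is at most $\alpha$ for every allocation.

*Proof.* Under $H_0$ and given $m$, step 3 produces a uniform order. Validity follows as in Theorem 2.

Step 1 is $\varepsilon/2$-differentially private. Fix $m$ and the tags. We claim:

(†) *If one kept row is replaced by a dummy with the same label, the two orderings can be coupled so that $H$ changes by at most 1.*

To see this, leave the old dummies in place. Put the new dummy in a uniformly chosen position among those held by real rows, and let the surviving real rows fill the rest in order. This gives the correct distribution.

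Suppose the top $r$ positions held the top $h$ real rows. They now hold either the top $h$ survivors, or the top $h-1$ survivors and the new dummy. In both cases at most one selected row has been exchanged. The same holds for the bottom $r$ positions. The allocation is unchanged, and hence so is each $q_\iota$. This proves (†).

For neighbors $\mathbf x$ and $\mathbf x'$, each keeps at most two rows that the other does not. These are its version of the altered row and one row displaced by the other version. Replacing them by dummies leads to the same collection from both sides. By (†), the two values of $H$ can be coupled to differ by at most 4. The noise in step 4 has scale $8/\varepsilon$, so steps 2–4 are $\varepsilon/2$-differentially private. ∎

## 4 Performance of the Test

### 4.1 The Optimal Amount of Data

Let $\mu_{\rm med}$ be a median of $\mu_1,\dots,\mu_k$, and put $\theta_j=(\mu_j-\mu_{\rm med})/\sigma$. Number the groups so that the effects $a_j=|\theta_j|$ satisfy $a_1\ge\dots\ge a_k$. For $a\ge0$, write $\bar a=\min(a,1)$. For real $n>0$, define
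$$\psi_n(a)=\min\big(n^{3/2}\bar a^2,\;n\bar a\big),\qquad D(n)=\sum_j\psi_n(a_j),\qquad L_s=\log\Big(e+\frac k{s^2}\Big).$$
Note that $D(n)/n$ is nondecreasing.

**Definition 4.** Let $\nu_0$ be the unique positive solution $n$ of $D(n)=\sqrt{nk}+1/\varepsilon$. For $1\le s\le k$, let
$$\nu_s=\frac{L_s}{a_s^2}+\frac1{\varepsilon(\bar a_1+\dots+\bar a_s)},$$
with $\nu_s=\infty$ if $a_s=0$. Put $\nu=\min_{0\le s\le k}\nu_s$.

Here $\nu_0$ is the cost of pooling evidence from all groups. The quantity $\nu_s$ is the cost of relying on the $s$ largest effects.

**Theorem 4 (Instance Optimality).** For every $k\ge2$, $\varepsilon>0$, $\sigma>0$ and nonconstant $\mu\in\mathbb R^k$:

(a) $n^*(\mu,\sigma,\varepsilon)\ge c(1+\nu)$. This holds even if the labels are public.

(b) Algorithm 2 has power at least $1-\beta$ on every allocation with $\min_jn_j\ge C(1+\nu)$.

(c) So does Algorithm 1 if also $\max_jn_j\le\Lambda\min_jn_j$, with $C$ now depending on $\Lambda$ as well.

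In particular, $n^*\asymp1+\nu$, and Algorithm 2 has power at least $1-\beta$ whenever every group has at least $Cn^*$ rows.

Part (a) is proved in Appendix C. Parts (b) and (c) rest on the following proposition, proved in Appendix B.

**Proposition 1.** For all $K,\Lambda\ge1$ there is $R=R(\alpha,\beta,K,\Lambda)$ with the following property. If $n\le n_j\le\Lambda n$ for all $j$ and $n\ge R(1+\nu)$, then $H\ge K(1+1/\varepsilon)$ with probability at least $1-\beta/2$.

*Proof of Theorem 4(b) and (c).* For (c), take $K=1+3\log(1/(\alpha\beta))$. The noise is below $-(3/\varepsilon)\log(1/\beta)$ with probability $\beta/2$.

For (b), let $m_0$ be the largest power of two in $[1,N]$ with $\Delta(m_0)\le1/\varepsilon$. Then $m_0>\frac12\min_jn_j$, and the weights in step 1 sum to at least $m_0/2$. For $Q\ge1$ it follows that $\Pr[m\le m_0/Q]\le4/Q$.

The function $\Delta$ is nondecreasing and convex, with $\Delta(0)=0$. So every candidate $2^im_0$ with $i\ge1$ has $\Delta(2^im_0)\ge2^{i-1}\Delta(2m_0)>2^{i-1}/\varepsilon$. Hence
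$$\Pr[\Delta(m)>Q/\varepsilon]\le2\sum_{i\ge1}2^ie^{-\max(Q,\,2^{i-1})/4}.$$
Both bounds tend to 0 as $Q\to\infty$. Choose $Q=Q(\beta)$ so that they sum to at most $\beta/4$.

Condition on a value of $m$ outside these two events; $m$ is independent of the $y_i$. Imagine completing each group with fresh Gaussian rows instead of dummies. Since $m\ge\min_jn_j/(2Q)$, Proposition 1 applies to this balanced database when $C$ is large. Use it with $K=Q+8\log(2/(\alpha\beta))$.

By (†), replacing the fresh rows by dummies lowers $H$ by at most $\Delta(m)\le Q/\varepsilon$. The noise is below $-(8/\varepsilon)\log(2/\beta)$ with probability $\beta/4$. The failure probabilities total at most $\beta/4+\beta/2+\beta/4$. ∎

### 4.2 Two Special Cases

**Corollary 1 (Sparse Effects).** Suppose $1\le s\le k/2$ groups are shifted by $\pm a\sigma$ from the common mean of the others, where $0<a\le1$. Then
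$$n^*\asymp1+\frac{\log(1+\sqrt k/s)}{a^2}+\frac1{(\varepsilon sa^2)^{2/3}}+\frac1{\varepsilon sa}.$$

*Proof.* The least of $\nu_1,\dots,\nu_k$ is $\nu_s=L_s/a^2+1/(\varepsilon sa)$. Solving for $\nu_0$ gives
$$\nu_0\asymp\frac{\sqrt k}{sa^2}+\frac k{s^2a^2}+\frac1{(\varepsilon sa^2)^{2/3}}+\frac1{\varepsilon sa}.$$
By the weighted AM–GM inequality, $(\varepsilon sa^2)^{-2/3}\le a^{-2}+(\varepsilon sa)^{-1}$. Thus $\nu\asymp\nu_s$ for $s\le\sqrt k$ and $\nu\asymp\nu_0$ for $s>\sqrt k$. Both agree with the stated formula. ∎

**Corollary 2 (Worst Case).** Let $\varepsilon\le1$. Over all $\mu$ with $\frac1k\sum_j(\mu_j-\bar\mu)^2\ge f^2\sigma^2$, where $\bar\mu$ is the average mean,
$$\sup_\mu\,k\,n^*\asymp\frac{\sqrt k}{f^2}+\frac{\sqrt k}{\varepsilon f}+\frac k\varepsilon .$$

*Proof.* Shifting one group by $2f\sqrt k\,\sigma$ gives $\nu\ge1/(\varepsilon\min(1,2f\sqrt k))$. Shifting $\lfloor k/2\rfloor$ groups by $3f\sigma$ gives $\nu\ge1/(9\sqrt kf^2)$. These two examples prove the lower bound.

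For the upper bound, let $kn$ be $C'$ times the right side, with $C'$ large. We show that $\nu\le n$. We have $\sum_ja_j^2\ge kf^2$. Let $s$ be the largest index with $na_s^2\ge2L_s$, or 0 if there is none.

If $\sum_{j\le s}a_j^2\ge kf^2/2$, then $\sum_{j\le s}\bar a_j\ge\min(1,f\sqrt{k/2})$, and so $\nu_s\le n$.

Otherwise $\sum_{j>s}na_j^2\ge nkf^2/2$. The indices $s<j\le\sqrt k$ contribute at most $2\sum_{j\le\sqrt k}L_j=O(\sqrt k)$, which is at most $nkf^2/4$. The remaining indices have $na_j^2\le4$, so $\psi_n(a_j)\ge n^{3/2}a_j^2/2$. Hence $D(n)\ge n^{3/2}kf^2/8$. Finally,
$$n^{3/2}kf^2=\sqrt{nk}\cdot n\sqrt kf^2\ge C'\sqrt{nk},\qquad n^{3/2}kf^2=n\sqrt kf\cdot\sqrt{nk}\,f\ge C'/\varepsilon .$$
So $\nu_0\le n$. ∎

## 5 Other considerations

### 5.1 Comparison with $F_1$

Suppose one group is shifted by $a\sigma$, with $a\le\min(\varepsilon,1)$. By Corollary 1, our tests need $O(a^{-2}\log k)$ rows per group. The next result shows that the $F_1$ test needs $\Omega(a^{-2}k)$, whatever its privacy parameter. We work in the Gaussian model and ignore truncation to a bounded interval.

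**Proposition 2.** With $n\ge2$ rows per group and one group shifted by $a\sigma$, the power of the $F_1$ test exceeds its type I error by at most $Ca\sqrt{n/k}$, for an absolute constant $C$.

*Proof.* The statistic $SE$ is independent of $SA$ and unaffected by the shift. Given $SE$, the noise and the simulated databases, the test rejects when $SA$ passes a threshold. The shift moves $SA$ by at most $2na\sigma$. So it suffices to bound the null density of $SA$ by $C/(\sigma\sqrt{nk})$.

Under the null, $SA=\sigma\sqrt n\,\rho\|\omega\|_1$. Here $\rho\sim\chi_{k-1}$, and $\omega$ is an independent uniform unit vector orthogonal to $(1,\dots,1)$. The densities of the $\chi$ distributions are uniformly bounded. Hence the density of $\rho\|\omega\|_1$ is at most $C\,\mathbb E\|\omega\|_1^{-1}$. Hölder's inequality gives $\|\omega\|_1^{-1}\le\|\omega\|_4^2$, and
$$\mathbb E\|\omega\|_4^4=\frac{\mathbb E\|\rho\omega\|_4^4}{\mathbb E\rho^4}=\frac{3(k-1)^2/k}{(k-1)(k+1)}\le\frac3k .$$
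Thus $\mathbb E\|\omega\|_1^{-1}\le\sqrt{3/k}$. ∎

The same bound holds for the absolute-value rank test of [8] in the limit $n\to\infty$ with $k$ and $a\sqrt n$ fixed. The standardized rank sums converge to the same Gaussian vector, with the shift multiplied by $\sqrt{3/\pi}$ [12].

### 5.2 Calibrating with Equal Groups

The $F_1$ test relies on the conjecture that equal group sizes give the largest critical value. This fails for small $\alpha$.

Take $k=3$ and $N$ divisible by 12. Under the Gaussian null, the variables $Z_j=n_j(\bar y_j-\bar y)/(\sigma\sqrt N)$ sum to zero and have variances $\frac{n_j}N(1-\frac{n_j}N)$. Thus $SA/(\sigma\sqrt N)=2\max_j|Z_j|$.

For equal groups, the tail of this variable at $x$ is at most $6\bar\Phi(x\sqrt{9/8})$. For the allocation $(N/2,N/4,N/4)$ it is at least $2\bar\Phi(x)$. The second bound divided by the first tends to infinity with $x$.

As $N\to\infty$ with $\varepsilon$ and $\sigma$ fixed, the noise is negligible and $SE/N$ converges to the same constant under both allocations. So for all sufficiently small $\alpha$, the equal-group critical value has limiting type I error above $\alpha$. This argument says nothing against conventional levels such as $0.05$.

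### 5.3 Computation and Limitations

To run our tests in polynomial time, round each $t(n)$ down to a multiple of $1/k$. Property (1) survives, so Theorems 1–3 are unaffected. Each $T_\iota$ and $q_\iota$ rises by at most 1. Hence $H$ falls by at most 1, which the additive term $K$ in Proposition 1 absorbs.

Under a uniform order, the counts $M_j$ are multivariate hypergeometric. The exact law of the rounded $T_\iota$ can be found by dynamic programming over the groups, tracking the number of selected rows and the partial sum. This takes time polynomial in $N$ and $k$.

We have not optimized constants or run experiments, and we do not claim an advantage at any particular small $k$. Our tests return a decision at a chosen level, not a $p$-value. Theorem 4 is stated in terms of the smallest group, and does not assert optimality when some groups are nearly empty.

## A Appendix: The Excess of One Group

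We use the fact that $\Pr[\mathrm{Bin}(n,p)\ge\lfloor np\rfloor]\ge\frac12$ for all $n$ and $p$ [15].

Fix $n\ge1$, $p=2^{-\ell}$, $\gamma=2^{-u}$ and $t=t_{p,\gamma}(n)$. For $M\sim\mathrm{Bin}(n,v)$, let $X=(M-t)_+$ and $g(v)=\mathbb E_vX$. Since $(b+1-t)_+-(b-t)_+=\Pr[b+U>t]$, we have
$$g'(v)=n\Gamma(v),\qquad\text{where }\Gamma(v)=\Pr[\mathrm{Bin}(n-1,v)+U>t].$$
The function $\Gamma$ is nondecreasing and $\Gamma(p)=\gamma$. Therefore the *gain*
$$B(v)=g(v)-g(p)-n\gamma(v-p)$$
is convex and nonnegative.

**Lemma 1.**

(i) $\mathrm{Var}_pX\le n\gamma/4$ and $g(p)\le\sqrt{n\gamma}$.

(ii) $\mathrm{Var}_vX\le3\sqrt n\,g(v)$ for all $v$.

(iii) If $p=\gamma=\frac12$, $n\ge2$ and $d=|v-\frac12|$, then $B(v)\ge\frac1{32}\min(n^{3/2}d^2,nd)$.

(iv) If $u\ge2$, then $B(v)\ge n(v-p)/8$ in each of two cases:

- $\ell=1$, $v>\frac12$ and $n(v-\frac12)^2\ge8u$;
- $\ell\ge8$, $v\ge\frac34$, $n\ge19$ and $n\ell\ge8u$.

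*Proof.* (i) Switching one trial from failure to success raises $X$ by an amount in $[0,1]$ whose mean is $\gamma$. The Efron–Stein inequality gives $\mathrm{Var}_pX\le np(1-p)\gamma$. Conditioning on the last trial gives $\Pr_p[X=0]\ge(1-p)(1-\gamma)\ge\frac14$. Hence $g(p)^2/4\le\mathrm{Var}_pX\le n\gamma/4$.

(ii) Let $\tau\ge nv$ and $Y=(M-\tau)_+$. Apply the binomial identity
$$\mathbb E[(M-nv)h(M)]=(1-v)\,\mathbb E\big[M\big(h(M)-h(M-1)\big)\big]$$
to $h(x)=(x-\tau)_+^2$. This gives $\mathbb EY^3\le\mathbb E[(M-nv)Y^2]\le2n\,\mathbb EY$. By Cauchy–Schwarz, $\mathbb EY^2\le\sqrt{2n}\,\mathbb EY$. This settles the case $t\ge nv$.

If $t<nv$, apply the last inequality to $M$ and to $n-M$, each at its mean. Then
$$\mathrm{Var}X\le\mathrm{Var}M\le2\sqrt{2n}\;\mathbb E(M-nv)_+\le3\sqrt n\,g(v).$$

(iii) Here $t=n/2$ by symmetry. Differentiating again,
$$g''(v)=n(n-1)\,\mathbb E\Big(1-\big|\mathrm{Bin}(n-2,v)-\tfrac{n-2}2\big|\Big)_+=n(n-1)\binom{n-2}{h}2^{-(n-2)}(1-4d^2)^{h},$$
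where $h=\lfloor(n-2)/2\rfloor$. The central binomial probability $\binom{n-2}h2^{-(n-2)}$ is at least $1/(2\sqrt n)$. For $d\le1/(2\sqrt n)$ we have $(1-4d^2)^h\ge\frac12$. In this range, $g''\ge n^{3/2}/8$ and so $B\ge n^{3/2}d^2/16$. For larger $d$, convexity gives $B\ge nd/32$.

(iv) Let $v'=(p+v)/2$. It suffices to show that
$$\Pr[\mathrm{Bin}(n-1,p)>(n-1)v'-2]\le\gamma. \tag{2}$$
Indeed, (2) gives $t\le(n-1)v'-1$, and so $\Gamma(v')\ge\frac12$. Since $\gamma\le\frac14$,
$$B(v)=n\int_p^v(\Gamma-\gamma)\ge\frac{n(v-v')}4=\frac{n(v-p)}8.$$

In the first case, let $d=v-\frac12$. Then $nd\ge32$, so the threshold in (2) exceeds the mean by $(n-1)d/2-2\ge nd/4$. Hoeffding's inequality bounds the probability by $e^{-nd^2/8}\le2^{-u}$.

In the second case, the threshold is at least $3(n-1)/8-2\ge n/4$. The probability is at most $2^np^{n/4}\le2^{-n\ell/8}\le2^{-u}$. ∎

## B Appendix: Proof of Proposition 1

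The statistic depends only on the order of the rows, so we may take $y_i\sim\mathcal N(\theta_{c_i},1)$. Throughout, $n\le n_j\le\Lambda n$. Constants may depend on $\alpha$, $\beta$ and $\Lambda$, but not on $R$ or $K$. Let $g_j$ and $B_j$ be the functions of Appendix A for a group of size $n_j$, and put $A=2/\sqrt\beta$.

For $p>A/\sqrt N$, define the *cut* $z$ and the probabilities $v_j=\Phi(\theta_j-z)$ by
$$\sum_jn_jv_j=Np-A\sqrt N .$$

**Lemma 2.** Let $\iota=(+,\ell,u)$ with $p>A/\sqrt N$, and let $G=\sum_jB_j(v_j)$. With probability at least $1-\beta/2$,
$$T_\iota-q_\iota\ge G/2-C\sqrt n\,\big(1+\sqrt k\,\gamma^{1/4}\big).$$

*Proof.* For a fixed number $z$, let $N_z$ count the values above $z$. Let $T^z$ be the sum defining $T_\iota$ with exactly these rows selected. It has independent terms. We have $T^z\ge T_\iota$ if $N_z\ge r$, and $T^z\le T_\iota$ if $N_z\le r$. Put $\bar g=\sum_jg_j(p)$.

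To bound $q_\iota$, take i.i.d. uniform values on $[0,1]$ and $z=1-p$. The count $N_z$ is independent of the order, and $\Pr[N_z\ge r]\ge\frac12$. By Chebyshev's inequality and Lemma 1(i),
$$\Pr[T_\iota>\bar g+x]\le2\Pr[T^z>\bar g+x]\le\frac{N\gamma}{2x^2}.$$
Since $\gamma/\alpha_u\le C\sqrt\gamma$, we get $q_\iota\le\bar g+C\sqrt N\gamma^{1/4}$.

Now return to the Gaussian model and let $z$ be the cut. By Chebyshev's inequality, $N_z\le Np$ except with probability $1/(4A^2)$. In that event $N_z\le r$, so $T_\iota\ge T^z$. The slope $\gamma$ is the same in every group, so
$$\mathbb ET^z=\bar g+G+\gamma\sum_jn_j(v_j-p)=\bar g+G-\gamma A\sqrt N .$$
By Lemma 1(i) and (ii),
$$\mathrm{Var}\,T^z\le3\sqrt{\Lambda n}\,(\bar g+G)\le3\Lambda nk\sqrt\gamma+3\sqrt{\Lambda n}\,G.$$
By AM–GM, $A$ standard deviations of $T^z$ amount to at most $C\sqrt{nk}\,\gamma^{1/4}+G/2+C\sqrt n$. One more use of Chebyshev's inequality gives the claim. The total failure probability is at most $5/(4A^2)<\beta/2$. ∎

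*Proof of Proposition 1.* We take $R$ sufficiently large and find an index for which Lemma 2 gives the required margin. The choice of index does not depend on the data. Write $\psi=\psi_n$.

**The median index.** Let $z_0$ be the cut for $p=\frac12$, which exists because $N\ge R$. Put $D_0=\sum_j\psi(|\theta_j-z_0|)$.

The function $\psi$ is nondecreasing and $\psi(2a)\le4\psi(a)$. Hence $\psi(a_j)\le4\psi(|\theta_j-z_0|)+4\psi(|z_0|)$. Since 0 is a median of the $\theta_j$, at least $k/2$ groups have $|\theta_j-z_0|\ge|z_0|$. These two facts give
$$D_0\ge\tfrac k2\psi(|z_0|)\qquad\text{and}\qquad D_0\ge D(n)/12. \tag{3}$$

We have $|\Phi(x)-\frac12|\ge\min(|x|,1)/3$. So Lemma 1(iii) gives $G\ge D_0/288$ for the index $(+,1,1)$. By Lemma 2, we are done for large $R$ whenever
$$D_0\ge cR^{1/4}\big(\sqrt{nk}+1/\varepsilon\big). \tag{4}$$
If $\nu=\nu_0$, then $D(n)\ge(n/\nu_0)D(\nu_0)\ge\sqrt R\,(\sqrt{nk}+1/\varepsilon)$, and (4) follows from (3).

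**The remaining indices.** Suppose $\nu=\nu_s$ with $s\ge1$. Put $a=a_s$, $L=L_s$ and $W=n\sum_{j\le s}\bar a_j$. The hypothesis gives
$$n\ge R,\qquad na^2\ge RL,\qquad W\ge R/\varepsilon .$$
For $j\le s$ we thus have $\sqrt n\,\bar a_j\ge\sqrt R$ and $\psi(a_j)=n\bar a_j$. So $D(n)\ge W\ge s\sqrt{Rn}\ge R$. In particular $D_0\ge R/(12\varepsilon)$, and (4) holds as soon as
$$D_0\ge cR^{1/4}\sqrt{nk}. \tag{5}$$

The statistic $H$ is invariant under reversing the order. We may therefore assume that the signs were chosen at the outset so that $J=\{j\le s:\theta_j>0\}$ satisfies $n\sum_{j\in J}\bar a_j\ge W/2$.

Take $u=\lceil9L\rceil$. Then $u\le10L\le N$ and $\gamma^{1/4}\le e^{-L/2}\le s/\sqrt k$. The error term in Lemma 2 is at most $Cs\sqrt n\le CW/\sqrt R$. Since $W\ge\max(R,R/\varepsilon)$, it suffices either to prove (5) or to find $\ell\le u$ with $G\ge W/96$.

*Case 1: $a\le8$.* If $z_0\ge a/2$, then (3) gives $D_0\ge k\psi(a)/8\ge k\sqrt{Rn}/8$. This implies (5).

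Otherwise take $\ell=1$. For $j\in J$ we have $\theta_j-z_0\ge\theta_j/2$, so $v_j-\frac12\ge\bar a_j/6\ge a/48$. Then $n_j(v_j-\frac12)^2\ge RL/48^2\ge8u$. Lemma 1(iv) gives $B_j(v_j)\ge n\bar a_j/48$. All other gains are nonnegative, so $G\ge W/96$.

*Case 2: $a>8$.* Let $k_1$ be the number of groups with $a_j\ge1$. Since $D(n)\ge nk_1$, we have (5) if $nk_1\ge R^{1/4}\sqrt{nk}$. Assume the contrary. Then the fraction of rows in these groups is at most $\Lambda k_1/k\le\Lambda R^{-1/4}/\sqrt k$. Take
$$\ell=\min\big(\lfloor a^2/8\rfloor,\;8+\lfloor L/2\rfloor\big).$$
Then $8\le\ell\le u$ and $n\ell\ge RL/16\ge8u$. Also $p\ge2^{-8}(e+k)^{-1/2}\ge2^{-9}/\sqrt k$. Since $N\ge Rk$, for large $R$ we get
$$\Lambda k_1/k+A/\sqrt N<p/2 .$$

A row in a group with $a_j<1$ exceeds $a-1$ with probability at most $\bar\Phi(a-2)\le\frac12e^{-a^2/8}\le p/2$. So the expected fraction of all rows above $a-1$ is less than $p-A/\sqrt N$. The cut therefore exists and lies below $a-1$.

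For $j\in J$ this gives $v_j\ge\Phi(1)>\frac34$. Lemma 1(iv) yields $B_j(v_j)\ge n/16$, and so $G\ge W/32$. ∎

## C Appendix: Proof of the Lower Bound

We prove Theorem 4(a). After an affine change of the data, $\sigma=1$ and $\mu=\theta$. Consider a test as in Definition 2 with $n$ rows per group, and let $\phi(y)$ be its rejection probability. Changing one value changes $\phi$ by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. We use privacy only through this bound, so the labels may be public.

Average $\phi$ over permutations of the groups. This preserves the bound and both error guarantees. The function $b(\vartheta)=\mathbb E_\vartheta\phi$ of the mean vector $\vartheta\in\mathbb R^k$ is then smooth and symmetric. It is at most $\alpha$ on constant vectors, and $b(\theta)\ge1-\beta$.

For a vector $\vartheta$, let $\vartheta^\circ$ be the constant vector with the same average. We bound $b(\vartheta)-b(\vartheta^\circ)$ in two ways. Only the first uses privacy.

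**Lemma 3.** $|b(\vartheta)-b(\vartheta^\circ)|\le3\varepsilon n^{3/2}\|\vartheta-\vartheta^\circ\|_2^2$.

*Proof.* Let $\xi_i=y_i-\vartheta_{c_i}$ and $S_l=\sum_{i:c_i=l}\xi_i$. Differentiating the Gaussian density gives
$$\partial_j\partial_lb=\sum_{i:c_i=j}\mathbb E\big[\phi\cdot(\xi_iS_l-\mathbf 1_{j=l})\big].$$
The factor $\xi_iS_l-\mathbf 1_{j=l}$ has mean zero given all rows other than $i$, and its second moment is at most $n+1$. In the $i$th term we may therefore subtract from $\phi$ its value at $y_i=0$, which leaves a factor bounded by $2\varepsilon$. Thus, everywhere,
$$|\partial_j\partial_lb|\le2\varepsilon n\sqrt{n+1}\le\kappa:=3\varepsilon n^{3/2}.$$

By symmetry, $\partial_lb(\vartheta)$ equals $\partial_jb$ evaluated at $\vartheta$ with coordinates $j$ and $l$ exchanged. Hence
$$|\partial_jb(\vartheta)-\partial_lb(\vartheta)|\le2\kappa|\vartheta_j-\vartheta_l|.$$
Put $w=\vartheta-\vartheta^\circ$, so that $\sum_jw_j=0$. For $x\in[0,1]$,
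$$\Big|\frac d{dx}b(\vartheta^\circ+xw)\Big|=\frac1{2k}\Big|\sum_{j,l}(w_j-w_l)(\partial_jb-\partial_lb)\Big|\le\frac{\kappa x}k\sum_{j,l}(w_j-w_l)^2=2\kappa x\|w\|_2^2 .$$
Integrating over $x$ proves the lemma. ∎

**Lemma 4.** Let $w=\sqrt n\,(\vartheta-\vartheta^\circ)$ and $V=\sum_jw_j^2e^{w_j^2}$. Then $|b(\vartheta)-b(\vartheta^\circ)|^2\le e^{V^2/k}-1$.

*Proof.* The left side is at most the $\chi^2$-divergence of the uniform mixture over permutations of $\vartheta$ from the model at $\vartheta^\circ$. For a uniform permutation $\pi$,
$$1+\chi^2=\mathbb E\exp\sum_jw_jw_{\pi(j)}.$$
The coordinates of a uniformly permuted vector are negatively associated [14]. In particular, for nonnegative functions of distinct coordinates that are all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations.

Split the sum according to the sign of $w_j$, apply Cauchy–Schwarz, and use this fact on each part. We get
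$$1+\chi^2\le\prod_j\Big(\frac1k\sum_le^{2w_jw_l}\Big)^{1/2}.$$
Now use $e^x\le1+x+\frac12x^2e^{|x|}$, $\sum_lw_l=0$ and $2|w_jw_l|\le w_j^2+w_l^2$. The $j$th average is at most $1+2w_j^2e^{w_j^2}V/k$. So the product is at most $e^{V^2/k}$. ∎

*Proof of Theorem 4(a).* Suppose $n\le\eta\nu$, where $\eta\le1/16$ is small. In this proof $C$ denotes absolute constants.

**Step 1: privacy hides the large effects.** Let $s$ be the largest index with $na_s^2>2\eta L_s$, or 0 if there is none. If $s\ge1$, then
$$n\le\eta\nu_s<\frac n2+\frac{\eta}{\varepsilon\sum_{j\le s}\bar a_j},$$
so $n\varepsilon\sum_{j\le s}\bar a_j\le2\eta$.

Let $\theta'$ be $\theta$ with its first $s$ coordinates set to zero. The total variation distance between $\mathcal N(\theta_j,1)$ and $\mathcal N(0,1)$ is at most $\bar a_j$. So databases drawn from $\theta$ and $\theta'$ can be coupled to differ in at most $n\sum_{j\le s}\bar a_j$ rows on average. Thus
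$$|b(\theta)-b(\theta')|\le4\eta .$$

**Step 2: the remaining effects are small.** Put $\lambda=\sqrt n\,\theta'$ and $Q=\sum_j\lambda_j^2e^{2\lambda_j^2}$. By the choice of $s$, $\lambda_j^2\le2\eta L_j$ for every $j$.

For $j\le\sqrt k$, the $j$th term of $Q$ is at most $2\eta L_je^{L_j/4}\le C\eta(\sqrt k/j)^{2/3}$. These terms sum to at most $C\eta\sqrt k$.

For $j>\sqrt k$ we have $L_j<2$ and $\lambda_j^2\le\frac14$. So the $j$th term is at most $2\psi_n(a_j)/\sqrt n$. Since $n\le\eta\nu_0$,
$$D(n)\le(n/\nu_0)D(\nu_0)\le\sqrt\eta\,\big(\sqrt{nk}+1/\varepsilon\big).$$
Combining the two ranges gives
$$Q\le C\sqrt\eta\,\max\Big(\sqrt k,\ \frac1{\varepsilon\sqrt n}\Big).$$

**Step 3: the remaining effects cannot be detected.** If $\varepsilon\sqrt{nk}\le1$, Lemma 3 gives
$$b(\theta')\le\alpha+3\varepsilon\sqrt n\,Q\le\alpha+C\sqrt\eta .$$

Otherwise $Q\le C\sqrt{\eta k}$. For small $\eta$, the average $\lambda_{\rm av}$ of the $\lambda_j$ then satisfies $\lambda_{\rm av}^2\le Q/k\le1$. The inequality $e^x\le1+xe^x$ gives $\sum_je^{2\lambda_j^2}\le k+2Q$. With $w_j=\lambda_j-\lambda_{\rm av}$, it follows that
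$$V\le2e^2\sum_j(\lambda_j^2+\lambda_{\rm av}^2)e^{2\lambda_j^2}\le8e^2Q .$$
Hence $V^2/k\le C\eta$, and Lemma 4 again gives $b(\theta')\le\alpha+C\sqrt\eta$.

In both cases, $1-\beta\le b(\theta)\le\alpha+C\sqrt\eta$. This is impossible for a sufficiently small $\eta=\eta(\alpha,\beta)$. Therefore $n^*>\eta\nu$. Since also $n^*\ge1$, we conclude that $n^*\ge\frac\eta2(1+\nu)$. ∎
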